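# Sharp limits on randomized swap schedules for Metropolis-coupled MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Metropolis-coupled MCMC can gain from randomized temperature spacings and from memory in the swap schedule. We assume efficient local exploration and one round of disjoint Metropolis swaps per iteration. The pairs are chosen without looking at the states, from a memory that stays independent of them. We bound the round trip rate of every such schedule by the conductance of an electrical network, with equality for even-odd swapping. For iid targets in high dimension this gives the best possible efficiency for each spacing law, and shows that only a fixed spacing is optimal. For arbitrary positive densities and long ladders with a common acceptance rate, non-consecutive swaps can improve on even-odd swapping to leading order only if that rate exceeds 1/3, and this threshold is sharp. Finally, for iid targets, a half-normal ladder drawn once, tuned to acceptance rate 0.439 and used with consecutive swaps needs about $d^{1.24}$ local updates per round trip, against the optimal order $d$.

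## 1 Algorithm

Metropolis-coupled MCMC ($MC^3$) samples a multimodal density by passing states between chains at different temperatures. For iid targets in dimension $d\to\infty$, Atchadé et al. (2011) [2] maximized the expected squared jumping distance (ESJD) in temperature and obtained the acceptance rate 0.234. The note [1] introduced the algorithms $RMC^3$ and $RTMC^3$, whose spacing is half-normal, and obtained 0.439. Another line of work keeps the spacing fixed and alternates even and odd swaps (Okabe et al. (2001) [3]). Syed et al. (2022) [4] computed the round trip rate of this schedule and showed that it beats a random choice between even and odd swaps. Roberts and Rosenthal (2025) [5] found that the optimally tuned gain is 42%, at acceptance rate 0.387, a rate that also appears in [6].

These results compare particular schedules. They leave open whether a better spacing law or a longer memory could do much more, since lifting can speed up a general random walk quadratically [7]. In this paper we optimize over the spacing law and the memory together.

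Let $\pi$ be a positive density on $\mathbb R^d$, and let $0<\beta_*<1$ be such that $\pi^{\beta_*}$ is integrable. Write $\pi_\beta\propto\pi^\beta$, and let $\mu_\beta$ be the law of the energy $H=-\log\pi$ under $\pi_\beta$. We run $N$ chains at fixed inverse temperatures $\beta_i\in[\beta_*,1]$, with repetitions allowed. Chains at $1$ are *cold*, chains at $\beta_*$ are *hot*, and there is at least one of each. Iteration $t$ has two phases.

- Local step
- Swap step

In the **first step**, each chain is updated separately. We use the standard idealization of *efficient local exploration* [4, 5]: the new energies are independent of each other and of the past, and $H_i\sim\mu_{\beta_i}$.

In the **second step**, a set $M_t$ of disjoint pairs is proposed. Each pair $e=\{i,j\}\in M_t$ swaps its states with probability

$$a_e(H_i,H_j)=\min\left(1,e^{(\beta_i-\beta_j)(H_i-H_j)}\right).$$

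Let $\alpha_e=\alpha(\beta_i,\beta_j)$ be the mean of $a_e$, and let $\rho_e=(1-\alpha_e)/\alpha_e$ be the odds of rejection.

The set $M_t$ is a function of a memory $Y_{t-1}$, which may take values in any space. The next memory $Y_t$ is generated from $Y_{t-1}$, the accept/reject outcomes and fresh randomness. These rules may depend on $t$. We call the schedule **blind** if, for every $t$, $Y_t$ is independent of the vector of energies just after the swaps.

Every schedule that ignores the outcomes is blind, whatever its dependence across time. This covers $MC^3$, $RMC^3$, $RTMC^3$ and even-odd swapping. A lifted schedule that reacts to rejections is also blind if its swap step preserves the product of the target laws and a law for the memory, and the memory starts from that law.

A *replica* is a state followed through the swaps. A *passage* is a journey of a replica from a cold chain to a hot chain, visiting neither kind in between. Let $C_T$ be the expected number of passages in $T$ iterations. The round trip rate is $\tau=\limsup C_T/T$. The *cost* $N/\tau$ is the number of local updates per round trip.

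Fix a sequence of horizons along which $C_T/T\to\tau$ and the proposal frequencies

$$w_e=\lim\frac1T\sum_{t\le T}P(e\in M_t)$$

exist. Note that $\sum_e w_e\le N/2$. Put $w_{\rm cold}=\sum_{i\text{ cold}}\sum_{e\ni i}w_e$, and define $w_{\rm hot}$ likewise. For $F:[\beta_*,1]\to[0,1]$ with $F(1)=0$ and $F(\beta_*)=1$, let

$$\mathcal E(F)=\sum_{e=\{i,j\}:\ \beta_i\ne\beta_j}\frac{w_e}{\rho_e}\,\big(F(\beta_i)-F(\beta_j)\big)^2 .$$

If the $M_t$ are iid, each replica performs a reversible walk. The Dirichlet principle then bounds $\tau$ by this sum with $\alpha_e$ in place of $1/\rho_e$, which is an ESJD. That bound fails in general, because non-reversibility increases capacity [8]. Our first theorem shows that memory can at most replace the probability of acceptance by its odds. All four theorems concern the model just described.

**Theorem 1.** *For every target, every choice of temperatures, every blind schedule with $\tau>0$ and every $F$ as above,*

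$$\frac1\tau\ \ge\ \frac1{\mathcal E(F)}+\frac1{2w_{\rm cold}}+\frac1{2w_{\rm hot}} .$$

*In particular $\tau\le\mathcal E(F)$. For even-odd swapping on any ladder $1=b_0>\dots>b_n=\beta_*$, equality holds for a suitable $F$.*

The right side has the form of Landauer's resistance formula with two contact resistances [9].

For the setting of [1], let $\pi(x)=\prod_{i\le d}f(x_i)$, with $f$ and $\beta_*$ fixed. Assume that $\psi(\beta)=\log\int f^\beta$ is finite on an open interval containing $[\beta_*,1]$. We call this an *iid target*, and set

$$\eta^2=\psi'',\qquad s(\beta)=\sqrt d\int_\beta^1\eta,\qquad \Lambda=s(\beta_*).$$

The spacing of a pair is $h_e=|s(\beta_i)-s(\beta_j)|$. In these units the spacing of [1] is asymptotically $u|Z|$, where $Z\sim N(0,1)$ and $u=l\eta(\beta)$. The *spacing law* of a schedule is the measure $\nu_d=\frac2N\sum_e w_e\delta_{h_e}$, which has mass at most one. Its *efficiency* is $\mathrm{eff}=2\Lambda^2\tau/N$. Define

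$$V(h)=h^2\,\frac{2\Phi(-h/\sqrt2)}{1-2\Phi(-h/\sqrt2)},\qquad V(0)=0 .$$

Up to normalization, $V$ is the efficiency curve found in [5] for a fixed spacing.

**Theorem 2.** *For an iid target, as $d\to\infty$, uniformly over all choices of temperatures and all blind schedules,*

$$\mathrm{eff}\le\int V\,d\nu_d+o(1).$$

*For every probability law $\nu$ on $(0,\infty)$ there are blind schedules, with one cold and one hot chain, such that $\nu_d\Rightarrow\nu$ and $\mathrm{eff}\to\int V\,d\nu$. The function $V$ has a unique maximizer $h_*$. The best limiting efficiency is therefore $V(h_*)\approx0.945$, and attaining it forces $\nu_d\Rightarrow\delta_{h_*}$.*

The next theorem needs neither a product form nor a large dimension. Let

$$G(\alpha)=\max_{k\ge1}\frac{k^2}{1+\alpha^{-1}+\dots+\alpha^{-(k-1)}} .$$

**Theorem 3.** *(a) Take any target and a ladder $1=b_0>\dots>b_n=\beta_*$ whose consecutive acceptance rates all equal $\alpha$. Let $\tau_{EO}$ be the rate of even-odd swapping. Every blind schedule on these $n+1$ chains satisfies*

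$$\frac{\tau}{\tau_{EO}}\le G(\alpha)\left(1+\frac1n\right)\left(1+\frac{\alpha}{n(1-\alpha)}\right).$$

*For each $\alpha\in(0,1)$, $G(\alpha)$ is the smallest constant valid for all targets, even as $n\to\infty$. Moreover $G(\alpha)=1$ if and only if $\alpha\le1/3$.*

*(b) Take any target. Starting from $b_0=1$, choose $b_k<b_{k-1}$ with $\alpha(b_{k-1},b_k)=1/2$ for as long as this is possible in $[\beta_*,1]$. Suppose that this takes $n\ge1$ steps. Every blind schedule, on any choice of temperatures, has cost at least $n^2$. Even-odd swapping on $\{b_0,\dots,b_n,\beta_*\}$ has cost at most $2(n+2)^2$.*

The note [1] also describes its ladder as irregularly spaced, with consecutive swaps only. If such a ladder is drawn once and kept, even the order of the cost can change.

**Theorem 4.** *For an iid target and fixed $u>0$, draw a ladder with independent consecutive spacings $u|Z_k|$, shortening the last so that it ends at $\beta_*$. Let $\bar\alpha=\frac2\pi\arctan(\sqrt2/u)$ be its limiting mean acceptance rate. Given the ladder, the least cost of a blind schedule that proposes only consecutive pairs is $d^{\,\gamma+o_P(1)}$, where*

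$$\gamma=1\ \text{ if }\bar\alpha\ge\tfrac12,\qquad \gamma=\frac1{1-\cos(\pi\bar\alpha)}\ \text{ if }\bar\alpha<\tfrac12 .$$

*At $\bar\alpha=0.439$ the exponent is about $1.24$.*

## 2 Proof of the main theorems

We begin by showing that the memory of a blind schedule cannot reveal whether a given proposal has just succeeded. Fix $t$ and a pair $e=\{i,j\}$ with $\beta_i\ne\beta_j$, so that $0<\alpha_e<1$. Let $I_e$ indicate that $e\in M_t$, and let $A_e$ indicate that its swap is accepted.

**Lemma 1.** *For a blind schedule and every bounded measurable $g$, we have $E[I_e(A_e-\alpha_e)g(Y_t)]=0$.*

*Proof.* First, $a_e$ is not almost everywhere a finite sum of products $b(y)c(y')$. The laws $\mu_\beta$ have a common support. It is infinite, because a positive integrable function on $\mathbb R^d$ cannot take only finitely many values almost everywhere.

Suppose that $a_e$ were a sum of $m$ products. Then $\det(a_e(y_k,y'_l))_{k,l\le m+1}$ would vanish almost everywhere, and hence on the support by continuity. But

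$$a_e(y,y')=\frac{\min(v(y),v(y'))}{v(y')},\qquad v(y)=e^{(\beta_i-\beta_j)y}.$$

For $0=v_0<v_1<\dots<v_{m+1}$, the matrix $(\min(v_k,v_l))_{k,l\ge1}$ has determinant $\prod_k(v_k-v_{k-1})>0$. Taking $y_k=y'_k$ to be distinct points of the support gives a contradiction.

Now let $H'$ be the energies after the swaps. Let $\mathcal G$ be generated by $Y_{t-1}$, the outcomes at time $t$, and $Y_t$. Given $\mathcal G$, the energies in different pairs of $M_t$ and in unpaired chains are independent. Consider the conditional density of $(H'_i,H'_j)$ with respect to $\mu_{\beta_i}\otimes\mu_{\beta_j}$.

If $e\notin M_t$, this density is a bounded product $b(y)c(y')$ from a finite list, since there are finitely many matchings and outcomes. If $e\in M_t$, it is $a_e/\alpha_e$ after acceptance, by detailed balance, and $(1-a_e)/(1-\alpha_e)$ after rejection. In both of the latter cases it equals

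$$1+\frac{(A_e-\alpha_e)(a_e-\alpha_e)}{\alpha_e(1-\alpha_e)} .$$

Let $a^\perp$ be the component of $a_e$ orthogonal, in $L^2(\mu_{\beta_i}\otimes\mu_{\beta_j})$, to the constants and to the listed products. We have shown that $a^\perp\neq0$. Moreover,

$$E[a^\perp(H'_i,H'_j)\mid\mathcal G]=I_e(A_e-\alpha_e)\frac{\|a^\perp\|^2}{\alpha_e(1-\alpha_e)} .$$

The variable $a^\perp(H'_i,H'_j)$ has mean zero and is independent of $Y_t$. Multiplying by $g(Y_t)$ and taking expectations proves the lemma. ∎

All our constructions use the following schedule. Take $k$ paths of chains that join one cold chain to one hot chain. The paths are otherwise disjoint and contain no other cold or hot chain. On each path, odd edges are proposed at odd times and even edges at even times. To avoid conflicts at the ends, one path is drawn uniformly at each iteration, and only that path may use its end edges.

This schedule is blind. For $k=1$ it is even-odd swapping, and the next lemma is then the formula of [4].

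**Lemma 2.** *Put $p_e=\alpha_e/k$ on end edges and $p_e=\alpha_e$ on other edges. Then*

$$\tau=\sum_{\rm paths}\Big(2+2\sum_{e\in{\rm path}}\frac{1-p_e}{p_e}\Big)^{-1}.$$

*Proof.* Mark a replica when it visits the cold chain and unmark it when it visits the hot chain. Passages are the arrivals of marked replicas at the hot chain.

At its turn, an edge $e$ transfers $p_e$ times the difference between the marking probabilities at its ends. The probabilities at the cold and hot chains are held at $1$ and $0$. Thus each path obeys its own affine recursion of period two. The difference of two solutions tends to zero, since it evolves as a walk that is absorbed at the ends with probability one.

On a path with edges $1,\dots,m$, look for a periodic solution in which every edge transfers $J$ at its turn. Just before the turn of edge $j$, let the values at its ends be $y_{j-1}+J/2$ and $y_j-J/2$. The equations are

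$$J=p_j(y_{j-1}-y_j+J),\qquad y_0+J/2=1,\qquad y_m-J/2=0 .$$

They are solved by $J^{-1}=1+\sum_j(1-p_j)/p_j$. The path contributes $J/2$ passages per iteration. ∎

**Proof of Theorem 1.** Fix $T$, and write $C=C_T$ and $F_i=F(\beta_i)$. Let $\sigma_t$ be the permutation made by the swaps at time $t$.

Consider the replica at chain $i$ after iteration $t$. Let $q_t(i)$ be the probability, given $Y_t$, that it visits a hot chain during $[t,T]$ before visiting a cold one. Put

$$\tilde q_{t-1}(i)=E[q_t(\sigma_t i)\mid Y_{t-1}].$$

Then $q_t=0$ on cold chains, $q_t=1$ on hot chains, and $q_T=0$ on all other chains. By efficient local exploration, future swaps depend on the past only through the memory. Hence $q_{t-1}=\tilde q_{t-1}$ on chains that are neither cold nor hot.

Below, $t$ runs from $1$ to $T$. Counting passages by their starting times gives the first of the following identities, and the second defines $C'$:

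$$C=\sum_t\sum_{i\text{ cold}}E\,\tilde q_{t-1}(i),\qquad C'=\sum_t\sum_{i\text{ hot}}E\,[1-\tilde q_{t-1}(i)] .$$

Since $\sigma_t$ is a permutation, $E\sum_i\tilde q_{t-1}(i)=E\sum_iq_t(i)$. Telescoping gives

$$C'-C=E\sum_i\big(q_0(i)-q_T(i)\big)\in[0,N].\tag{1}$$

We shall compare a flux with a variance. The flux is

$$J_t=E\sum_iq_t(\sigma_ti)(F_{\sigma_ti}-F_i)=E\sum_i\big(q_t(i)-\tilde q_{t-1}(i)\big)F_i .$$

Telescoping again, and using $q_0\ge q_T$, $F\le1$ and **Eq 1**, we get

$$\sum_tJ_t=C'-E\sum_i\big(q_0(i)-q_T(i)\big)F_i\ \ge\ C.\tag{2}$$

For the variance, put $\xi_{t,i}=q_t(\sigma_ti)-\tilde q_{t-1}(i)$ and $\chi(q)=q(1-q)$. Then

$$E\sum_i\xi_{t,i}^2=E\sum_i\chi(\tilde q_{t-1}(i))-E\sum_i\chi(q_t(i)).$$

On summing over $t$, the right side telescopes apart from the terms $\chi(\tilde q_{t-1}(i))$ at cold and hot chains. At an unpaired cold chain $\tilde q_{t-1}(i)=0$, and at an unpaired hot chain $\tilde q_{t-1}(i)=1$.

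Let $W_{\rm cold}$ be the expected number of $(t,i)$ for which $i$ is cold and paired at time $t$, and define $W_{\rm hot}$ likewise. Applying Cauchy–Schwarz to the quadratic parts of the remaining terms gives

$$D:=\sum_tE\sum_i\xi_{t,i}^2\le\frac N4+C-\frac{C^2}{W_{\rm cold}}+C'-\frac{C'^2}{W_{\rm hot}} .\tag{3}$$

Now fix $t$ and $e=\{i,j\}$ with $\beta_i\ne\beta_j$. Put

$$\Delta=q_t(j)-q_t(i),\qquad m=E[I_e\Delta],\qquad D_{t,e}=E[I_e(\xi_{t,i}^2+\xi_{t,j}^2)].$$

Since $\Delta$ is a function of $Y_t$, Lemma 1 gives

$$E[I_eA_e\Delta]=\alpha_em,\qquad E[I_e(1-A_e)\Delta]=(1-\alpha_e)m .$$

So the contribution of $e$ to $J_t$ is $\alpha_em(F_j-F_i)$. Pairs at equal temperatures contribute nothing.

When $e\in M_t$, the difference $\xi_{t,i}-\xi_{t,j}$ equals $(2A_e-1)\Delta$ plus a function of $Y_{t-1}$. Also $A_e$ is then Bernoulli$(\alpha_e)$ given $Y_{t-1}$. Therefore

$$E[I_e(A_e-\alpha_e)(\xi_{t,i}-\xi_{t,j})]=2\alpha_e(1-\alpha_e)m .$$

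By Cauchy–Schwarz, the square of the left side is at most $2P(e\in M_t)\alpha_e(1-\alpha_e)D_{t,e}$. Hence

$$\alpha_e|m|\le\sqrt{P(e\in M_t)/\rho_e}\ \sqrt{D_{t,e}/2}.$$

Proposed pairs are disjoint, so $\sum_{t,e}D_{t,e}\le D$. **Eq 2** and Cauchy–Schwarz now yield

$$C^2\le\frac D2\sum_{t,e}\frac{P(e\in M_t)}{\rho_e}(F_i-F_j)^2 .$$

Divide by $T^2$ and pass to the limit, using **Eq 1** and **Eq 3**. This gives

$$\tau^2\le\mathcal E(F)\Big(\tau-\frac{\tau^2}{2w_{\rm cold}}-\frac{\tau^2}{2w_{\rm hot}}\Big),$$

which is the stated inequality.

For even-odd swapping, let $R$ be the sum of $\rho_e$ over consecutive pairs, and give $F$ the increments $\rho_e/R$. Then $\mathcal E(F)=1/(2R)$ and $w_{\rm cold}=w_{\rm hot}=1/2$. The bound reads $1/\tau\ge2R+2$, and Lemma 2 shows that this is an equality. ∎

For iid targets we need the limiting acceptance rate of [2] in a form that is uniform over all pairs.

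**Lemma 3.** *For an iid target and $\beta\ne\beta'$, put $h=|s(\beta)-s(\beta')|$. As $d\to\infty$:*

*(i) $h^2/\rho(\beta,\beta')-V(h)\to0$ uniformly in $\beta,\beta'$;*

*(ii) for each fixed $K$, $-\log\alpha(\beta,\beta')=h^2/4+o(\log d)$ uniformly over $h\le K\sqrt{\log d}$.*

*Proof.* The acceptance rate is the integral of the minimum of the densities $P=\pi_\beta\otimes\pi_{\beta'}$ and $Q=\pi_{\beta'}\otimes\pi_\beta$. Write $\min(P,Q)=\sqrt{PQ}\,e^{-|\log(P/Q)|/2}$ and $\bar\beta=(\beta+\beta')/2$. Then

$$\alpha=e^{-L}\,Ee^{-|B|/2},\qquad L=d\big(\psi(\beta)+\psi(\beta')-2\psi(\bar\beta)\big),\tag{4}$$

where $B=(\beta-\beta')(H_1-H_2)$ and $H_1,H_2$ are independent with law $\mu_{\bar\beta}$.

The function $\eta$ is continuous and positive on $[\beta_*,1]$. Thus $L\ge ch^2$ for a constant $c>0$. Along any sequence with $h=o(\sqrt d)$ we have $L\sim h^2/4$ and $\mathrm{Var}\,B\sim2h^2$. The third absolute moments of $\log f$ are bounded over the temperature range, so Lyapunov's theorem gives $B/h\Rightarrow N(0,2)$.

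For (i), it suffices to treat sequences along which $h$ converges in $[0,\infty]$.

- If $h\to h_0\in(0,\infty)$, then **Eq 4** gives $\alpha\to e^{-h_0^2/4}Ee^{-h_0|Z|/\sqrt2}=2\Phi(-h_0/\sqrt2)$.
- If $h\to\infty$, both terms in (i) tend to zero, since $\alpha\le e^{-ch^2}$.
- If $h\to0$, Fatou's lemma gives $\liminf(1-\alpha)/h\ge E|Z|/\sqrt2$, and again both terms tend to zero.

For (ii), **Eq 4** and Jensen's inequality give $L\le-\log\alpha\le L+\frac12\sqrt{\mathrm{Var}\,B}$. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1 with $F=s/\Lambda$, combined with Lemma 3(i).

To attain it, fix $h_1,\dots,h_k>0$, not necessarily distinct. Use the schedule of Lemma 2, with path $c$ divided into $\lceil\Lambda/h_c\rceil$ equal spacings. Lemmas 2 and 3 give

$$N\sim\Lambda\sum_c\frac1{h_c},\qquad \tau\sim\sum_c\frac{V(h_c)}{2\Lambda h_c}.$$

Hence $\nu_d$ converges to the probability law $\nu\propto\sum_ch_c^{-1}\delta_{h_c}$, and $\mathrm{eff}\to\int V\,d\nu$. Laws of this form are weakly dense, and $V$ is bounded and continuous. A diagonal argument therefore handles every $\nu$.

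Finally, put $z=h/\sqrt2$. The equation $V'(h)=0$ reads

$$\frac{\phi(z)}{\Phi(-z)}\cdot\frac{z}{2\Phi(z)-1}=2 .$$

The first factor is the normal hazard rate, which is strictly increasing. The second is increasing because $2\Phi-1$ is concave on $[0,\infty)$ and vanishes at $0$. So $V$ has at most one critical point. Since $V$ vanishes at $0$ and at infinity, it has a unique maximizer $h_*$, and it stays bounded away from $V(h_*)$ outside any neighbourhood of $h_*$. The last assertion follows. ∎

For general targets, two inequalities between acceptance rates take the place of the central limit theorem.

**Lemma 4.** *Let $\beta>\beta'>\beta''$, and put $a=\alpha(\beta,\beta')$ and $b=\alpha(\beta',\beta'')$. Then*

$$\alpha(\beta,\beta'')\le ab,\qquad 1-\alpha(\beta,\beta'')^2\le(1-a^2)+(1-b^2).$$

*Proof.* Let $Q$ be the quantile function of $\mu_{\beta'}$. For each inverse temperature $\theta$, $\mu_\theta$ is the law of $Q(U_\theta)$, where $U_\theta$ has density $p_\theta(x)\propto e^{-(\theta-\beta')Q(x)}$ on $(0,1)$. For $\theta>\theta'$ the ratio $p_\theta/p_{\theta'}$ is nonincreasing, so

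$$\alpha(\theta,\theta')=\iint\min\big(p_\theta(x)p_{\theta'}(y),\,p_\theta(y)p_{\theta'}(x)\big)\,dx\,dy=2P(U_\theta>U_{\theta'}),$$

with the two variables independent.

Here $U_{\beta'}$ is uniform, $p_\beta$ is nonincreasing and $p_{\beta''}$ is nondecreasing. By Khinchine's representation [10], a nonincreasing density on $(0,1)$ is a mixture of uniform densities on intervals $(0,S)$ with $S\in(0,1]$. We may therefore take $U_\beta=SU$ and $U_{\beta''}=1-S'U'$, where $U,U'$ are uniform and all four variables are independent. Computing the three probabilities gives

$$a=ES,\qquad b=ES',\qquad \alpha(\beta,\beta'')=E\,\frac{(S+S'-1)_+^2}{SS'} .$$

The first inequality follows from $(S+S'-1)_+\le SS'$.

For the second, put $c=a+b-1\le ab$. If $c\le0$, then $a^2+b^2\le1$ and there is nothing to prove. Otherwise, the integrand is convex in each of $S$ and $S'$ separately, so two applications of Jensen's inequality give $\alpha(\beta,\beta'')\ge c^2/(ab)$. Using the tangent to the convex function $x\mapsto c^4/x^2$ at $x=c$, we obtain

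$$\alpha(\beta,\beta'')^2\ge c^2-2c(ab-c)\ge c^2-2(ab-c)=a^2+b^2-1 .\qquad∎$$

**Proof of Theorem 3(a).** Put $\rho=(1-\alpha)/\alpha$ and take $F(b_k)=k/n$. By Lemma 4, a pair $k$ rungs apart has $\alpha_e\le\alpha^k$. Hence

$$\frac{k^2}{\rho_e}\le\frac{k^2}{\alpha^{-k}-1}\le\frac{G(\alpha)}\rho .$$

Theorem 1 gives $\tau\le(n+1)G(\alpha)/(2n^2\rho)$. Lemma 2 gives $\tau_{EO}=1/(2+2n\rho)$, and the bound follows.

If $\alpha\le1/3$, then $\sum_{j<k}\alpha^{-j}\ge\sum_{j<k}(2j+1)=k^2$, so $G(\alpha)=1$. If $\alpha>1/3$, the term $k=2$ exceeds one.

For sharpness, fix $\alpha$ and a maximizing $k$. Take $d=1$ and $\pi(x)\propto e^{-|x|^p}$. By scaling, two inverse temperatures in the ratio $t^p$, with $t\ge1$, have acceptance rate

$$g_p(t)=2P(|X|>t|X'|),\qquad X,X'\ \text{iid from }\pi .$$

Each $g_p$ is continuous and decreases from $1$ to $0$. As $p\to\infty$, $|X|$ converges in law to a uniform variable on $(0,1)$. So $g_p(t)\to1/t$, and the convergence is locally uniform by monotonicity. Choose $t_p$ with $g_p(t_p)=\alpha$. Then $t_p\to1/\alpha$ and $g_p(t_p^k)\to\alpha^k$.

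On the ladder $b_j=t_p^{-pj}$, $0\le j\le n$, with $\beta_*=b_n$, split the interior rungs into $k$ paths according to $j\bmod k$. Use the schedule of Lemma 2. Every interior edge has odds $\rho'=1/g_p(t_p^k)-1$, and the end edges contribute a bounded amount as $n\to\infty$. Thus $\tau\sim k^2/(2n\rho')$ and $\tau/\tau_{EO}\to k^2\rho/\rho'$. This limit tends to $G(\alpha)$ as $p\to\infty$. ∎

**Proof of Theorem 3(b).** Lemma 4 shows that $\alpha$ can only decrease when an interval is enlarged. It also gives $0<\alpha(1,\beta_*)\le2^{-n}$, so the construction stops. By continuity of $\alpha$, any remaining gap from $b_n$ to $\beta_*$ has acceptance rate above $1/2$. The ladder thus has at most $n+2$ chains, and all its consecutive odds are at most one. Lemma 2 gives the upper bound on the cost.

For the lower bound, define

$$x(\beta)=k+\tfrac43\big(1-\alpha(b_k,\beta)^2\big)\qquad\text{for }\beta\in[b_{k+1},b_k],\ 0\le k<n,$$

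and put $x=n$ below $b_n$. This function is monotone, and $x(b_k)=k$. We claim that

$$\big(x(\beta)-x(\beta')\big)^2\le2\rho(\beta,\beta').\tag{5}$$

Given this, Theorem 1 with $F=x/n$ yields $\tau\le N/n^2$, as required.

By monotonicity of $\alpha$, it suffices to prove **Eq 5** for distinct points in $[b_n,1]$. If they lie in one gap, Lemma 4 gives

$$|x(\beta)-x(\beta')|\le\tfrac43\big(1-\alpha(\beta,\beta')^2\big)\le\tfrac83\big(1-\alpha(\beta,\beta')\big).$$

Otherwise the interval between them consists of $m\ge0$ full gaps and two end pieces, with acceptance rates $a$ and $b$. The increment of $x$ is then at most $m+\frac43(2-a^2-b^2)$, which is at most $m+\frac83(1-ab)$. In either case there are an integer $m\ge0$ and $z\in[0,1]$ with

$$|x(\beta)-x(\beta')|\le m+\tfrac83(1-z),\qquad \alpha(\beta,\beta')\le2^{-m}z .$$

It remains to check that

$$z\big(m+\tfrac83(1-z)\big)^2+2z\le2^{m+1}.$$

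- For $m=0$, this follows from $\frac{64}9z(1-z)\le\frac{16}9<2$.
- For $m=1$, the left side is $z(11-8z)^2/9+2z$. Its maximum on $[0,1]$ is at $z=(44-\sqrt{268})/48$ and is less than $3.8$.
- For $m\ge2$, the left side is at most $(m+\frac83)^3/18+2$. This is less than $8$ at $m=2$, and it less than doubles whenever $m$ increases by one. ∎

**Proof of Theorem 4.** Let $n$ be the number of gaps and $R$ the sum of their rejection odds. Apply Theorem 1 with increments $\rho_e/R$ for $F$, using $w_e\le1$. Together with Lemma 2, this shows that the least cost lies between $(n+1)R$ and $2(n+1)(1+R)$.

There are constants $c_1,c_2,K>0$ such that, with probability tending to one, $c_1\Lambda<n\le c_2\Lambda$ and every spacing is at most $K\sqrt{\log d}$. On this event Lemma 3(ii) gives $1+\rho_e=e^{h_e^2/4}\Lambda^{o(1)}$, uniformly over the gaps. We show that

$$R=\Lambda^{\theta+o_P(1)},\qquad\theta=\max(1,u^2/2).$$

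For the upper bound, fix $0<r<1/\theta$. Since $r<1$ and $ru^2/4<1/2$,

$$E\Big(\sum_{k\le c_2\Lambda}e^{u^2Z_k^2/4}\Big)^r\le c_2\Lambda\,Ee^{ru^2Z^2/4}=O(\Lambda).$$

Markov's inequality gives $R\le\Lambda^{1/r+o_P(1)}$, and we may take $r$ arbitrarily close to $1/\theta$.

For the lower bound, with probability tending to one a positive fraction of the gaps have spacing in $[1,2]$. By Lemma 3(i), $R$ is then at least a constant times $\Lambda$. Also $\max_{k\le c_1\Lambda}Z_k^2=(2+o_P(1))\log\Lambda$, so one gap alone contributes $\Lambda^{u^2/2+o_P(1)}$.

Since $\Lambda$ is a constant times $\sqrt d$, the cost exponent is $\gamma=(1+\theta)/2$. With $Z'$ an independent standard normal, the limiting mean acceptance rate is

$$E\,2\Phi(-u|Z|/\sqrt2)=P\big(|Z'|>u|Z|/\sqrt2\big)=\bar\alpha .$$

Finally $u^2/2=\cot^2(\pi\bar\alpha/2)$, which gives the stated formula for $\gamma$. ∎

We close by comparing the constants for iid targets. The entries below are numerical values of explicit expressions, each maximized separately, and no proof depends on them. The first column maximizes the scaled ESJD $\int 2h^2\Phi(-h/\sqrt2)\,d\nu$, and the second maximizes $\int V\,d\nu$.

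| Spacing law | Best ESJD | Best efficiency of a blind schedule |
|---|---|---|
| Half-normal | 0.372 | 0.67 |
| Unrestricted | 0.663 | 0.945 |

The half-normal ESJD is largest at $u\approx2.426/\sqrt2$, where the acceptance rate is 0.439. (The value of $l_{opt}$ printed in [1] omits the factor $1/\sqrt2$.) With half-normal spacings, the best efficiency is about 1.8 times this ESJD. With any spacing law it is about 2.54 times, and reaching that limit requires giving up the randomness in the spacing.

The blindness condition cannot simply be dropped. On a ladder of $n$ gaps with acceptance rate $\alpha$, a schedule could track one replica and keep proposing to move it towards its next end. This gives $\tau\ge\alpha/(2n)$ with one proposal per iteration, whereas $\mathcal E(F)=\alpha/((1-\alpha)n^2)$ for linear $F$. The theorems also do not cover proposals that inspect the energies, several swap rounds per local step, or slowly mixing local updates. We do not claim that the factor 2 in Theorem 3(b) is optimal.
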